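\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}

\title{Risk sensitive portfolio optimization with proportional
transaction costs and i.i.d.\ returns: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pitera and Stettner on long-run risk
sensitive portfolio optimization in discrete time, with i.i.d.\ returns,
proportional transaction costs and no short selling. For every risk parameter
$\gamma\neq0$ such that the gross returns have finite moments of order
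$\gamma$, the Bellman equation has a Lipschitz solution, which determines the
optimal value and an optimal stationary strategy. The solution is obtained from
value iteration by two monotone limits. One argument covers both signs of
$\gamma$, and it uses no discounting, no mixing condition and no fixed point
theorem.
\end{abstract}

\section{Introduction}

The risk sensitive criterion is a standard way to balance the long-run growth
of a portfolio against its fluctuations, see \cite{BiePli1999,DavLle2014}. For
a wealth process $(W_t)$ and a parameter $\gamma\neq0$, it is given by
\begin{equation}\label{eq:intro}
\liminf_{t\to\infty}\tfrac1t\,\mu^\gamma(\ln W_t),
\qquad\text{where}\quad \mu^\gamma(X):=\tfrac1\gamma\ln\bE\big[e^{\gamma X}\big]
\end{equation}
is the entropic utility. The investor is risk-averse if $\gamma<0$ and
risk-seeking if $\gamma>0$. When trading is costly, the portfolio weights
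become a state variable, and the maximization of \eqref{eq:intro} leads to an
ergodic Bellman equation on the simplex. Pitera and Stettner
\cite{PitSte2023} studied this equation for proportional costs, no short
selling, and i.i.d.\ log-returns with finite mean and finite entropic utility.
They solved it for $\gamma>0$, and also for $\gamma<0$ under a mixing
condition. For $\gamma<0$ without mixing they solved a recursive version of it.
In each case the solution yields the optimal value and an optimal strategy, see
\cite[Theorems 4.2, 4.3 and 5.3]{PitSte2023}.

The purpose of this paper is to prove all three results by one elementary
argument. We work in the same model and assume only that the log-returns have
finite entropic utility for the given $\gamma\neq0$. If $T$ denotes the Bellman
operator, we show that
\begin{equation}\label{eq:formula}
\lambda=\inf_{n\geq1}\tfrac1n\max T^n0,\qquad
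u=\liminf_{n\to\infty}\,(T^n0-n\lambda),\qquad
v=\lim_{n\to\infty}(T^nu-n\lambda)
\end{equation}
are well defined and satisfy $Tv=v+\lambda$. The reason is that the current
weights enter $Tf$ only through the cost of a single trade, so the oscillation
and the Lipschitz constant of $Tf$ are bounded independently of $f$. The main
statements are Theorem~\ref{th:existence} and Theorem~\ref{th:optimal}, and
Remark~\ref{rem:PS} translates them into the form used in \cite{PitSte2023}.

Two earlier proofs should be compared with ours. The one in \cite{PitSte2023}
solves a discounted problem with a varying risk parameter and lets the discount
vanish. It then uses convexity in $\gamma$ when $\gamma>0$, and a separate
span-contraction argument on truncated simplices when $\gamma<0$. The closest
work, and the simplest earlier proof we know, is due to Jelito and Stettner
\cite[Theorem 3.10]{JelSte2026}. They treat $\gamma\leq0$ for log L\'evy prices
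with random trading times, and the removal of the mixing condition is their
result. Their proof applies Schauder's theorem to a compact convex family of
functions. It also shows that $e^v$ can be taken concave, which we do not
reprove. An abstract result for operators on Lipschitz functions is derived
from the Schauder--Tychonoff theorem in \cite[Theorem IV.3]{AkiGauMarMor2025}.
In our proof the topological fixed point theorem is replaced by a few lines of
inequalities, given in Lemma~\ref{lm:bounded} and Theorem~\ref{th:existence}.
We use no convexity and extract no subsequences, and the solution comes with the
formula \eqref{eq:formula}.

The technique is borrowed from nonlinear Perron--Frobenius theory. The passage
from iterates of bounded oscillation to an eigenvector by two monotone limits
is the argument given for maps of $\bR^n$ by Gaubert and Gunawardena
\cite[Lemma 3 and Theorem 9]{GauGun2004}, who also point to earlier results of
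Nussbaum. Similar limits are familiar in weak KAM theory. The formula for the
cost of a trade in Lemma~\ref{lm:cost} appears in
\cite[Lemma 3.1]{JelSte2026}, the use of this cost to obtain equicontinuity is
in \cite[Lemma 3.4]{PitSte2023}, and the verification argument is standard. Our
contribution is to observe that this one estimate carries the finite
dimensional argument over to the portfolio problem, and so replaces both the
discounted and the span-contraction analysis. All of these ingredients are
proved below.

The rest of the paper has three parts. Section~\ref{S:problem} describes the
model and the Bellman equation. In Section~\ref{S:iteration} we bound the
iterates of the Bellman operator. In Section~\ref{S:monotone} we solve the
equation and the portfolio problem.

\section{Problem formulation}\label{S:problem}

We work on a filtered probability space $(\Omega,F,(F_t)_{t\in\bN},\bP)$, where
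$\bN=\{0,1,\ldots\}$. There are $d$ assets with positive adapted prices
$S_i(t)$ and gross returns $w_i(t):=S_i(t)/S_i(t-1)$. The vectors
$w(t)=(w_i(t))_{i=1}^d$ are i.i.d., which as usual includes that $w(t+1)$ is
independent of $F_t$. Short selling is not allowed, so portfolio weights lie in
\[
\cS:=\{x\in\bR^d\colon x_i\geq0,\ x_1+\dots+x_d=1\}.
\]
We write $\langle x,y\rangle$ for the scalar product, $x\cdot y$ for the
coordinatewise product, $|x|$ for the $\ell^1$ norm, and $\|f\|$ for the
supremum norm on the space $C(\cS)$ of continuous functions.

Let $W(t-)$ and $\pi(t-)$ be the wealth and the weights just before the trade
at time $t$, and let $W(t)$ and $\pi(t)$ be their values just after it. We fix
$\pi(0-)\in\cS$ and normalize $W(0-)=1$. A \emph{strategy} is an adapted
$\cS$-valued process $\pi=(\pi(t))_{t\in\bN}$. Changing the amounts invested in
the assets by $z\in\bR^d$ costs
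\[
p(z):=\langle c,z^+\rangle+\langle h,z^-\rangle,
\]
where the rates satisfy $c_i\geq0$ and $0\leq h_i<1$. Trading is
self-financing, that is,
\begin{equation}\label{eq:self}
W(t)=W(t-)-p\big(W(t)\pi(t)-W(t-)\pi(t-)\big).
\end{equation}
Thus the fraction $\sigma=W(t)/W(t-)$ of wealth left after a trade from weights
$x$ to weights $y$ satisfies $\sigma+p(\sigma y-x)=1$. To describe it, put
\[
A:=\prod_{i=1}^d[1-h_i,1+c_i],\qquad
K:=\ln\frac{\max_i(1+c_i)}{\min_i(1-h_i)},
\]
and let $\cL\subset C(\cS)$ be the class of functions $f\colon\cS\to\bR$ such
that
\begin{equation}\label{eq:L}
f(x)\leq f(x')+\min\{K,\,e^K|x-x'|\},\qquad x,x'\in\cS.
\end{equation}
Clearly $\cL$ contains $0$ and is closed under adding constants. It is also
closed under pointwise suprema, infima and limits, whenever these are finite.

\begin{lemma}\label{lm:cost}
For $x,y\in\cS$, the unique solution $\sigma$ of $\sigma+p(\sigma y-x)=1$ is
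\[
s(x,y):=\min_{a\in A}\frac{\langle a,x\rangle}{\langle a,y\rangle}.
\]
The function $s$ is positive and continuous, and $\ln s(\cdot,y)\in\cL$ for
every $y\in\cS$.
\end{lemma}

\begin{proof}
Since $\sum_iz_i+p(z)=\max_{a\in A}\langle a,z\rangle$, the equation reads
$\max_{a\in A}\langle a,\sigma y-x\rangle=0$. This says that
$\sigma\leq\langle a,x\rangle/\langle a,y\rangle$ for all $a\in A$, with
equality for some $a$. Positivity and continuity of $s$ follow because $A$ is a
compact subset of $(0,\infty)^d$. Finally, if $a$ attains the minimum in
$s(x',y)$, then
\[
\frac{s(x,y)}{s(x',y)}\leq\frac{\langle a,x\rangle}{\langle a,x'\rangle}
\leq\min\{e^K,\,1+e^K|x-x'|\},
\]
and taking logarithms gives \eqref{eq:L}.
\end{proof}

With $G(y,w):=y\cdot w/\langle y,w\rangle$, the dynamics under a strategy $\pi$
are therefore
\begin{equation}\label{eq:dynamics}
\begin{aligned}
W((t+1)-)&=W(t-)\,s(\pi(t-),\pi(t))\,\langle\pi(t),w(t+1)\rangle,\\
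\pi((t+1)-)&=G(\pi(t),w(t+1)).
\end{aligned}
\end{equation}
We fix $\gamma\neq0$ and maximize
\[
J(\pi):=\liminf_{n\to\infty}\tfrac1n\,\mu^\gamma\big(\ln W(n-)\big).
\]
For either sign of $\gamma$, the map $\mu^\gamma$ in \eqref{eq:intro} is
nondecreasing and satisfies $\mu^\gamma(X+b)=\mu^\gamma(X)+b$ for $b\in\bR$.
Our only assumption on the law of the returns is
\begin{equation}\label{A}\tag{A}
\bE\big[w_i(1)^\gamma\big]<\infty,\qquad i=1,\ldots,d.
\end{equation}

\begin{remark}
Condition \eqref{A} says that each $\mu^\gamma(\ln w_i(1))$ is finite. This is
one half of assumption (A.1) in \cite{PitSte2023}. We need neither the other
half, which is integrability of the log-returns, nor the mixing assumption
(A.2) of that paper.
\end{remark}

For $f\in C(\cS)$ and $x,y\in\cS$, define
\begin{align}
Qf(y)&:=\mu^\gamma\big(\ln\langle y,w(1)\rangle+f(G(y,w(1)))\big),\nonumber\\
Tf(x)&:=\sup_{y\in\cS}\big[\ln s(x,y)+Qf(y)\big].\label{eq:T}
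\end{align}
The \emph{Bellman equation} asks for $\lambda\in\bR$ and $v\in C(\cS)$ such
that $\lambda+v=Tv$, that is,
\begin{equation}\label{eq:Bellman}
\lambda+v(x)=\sup_{y\in\cS}\mu^\gamma\big(\ln\langle y,w(1)\rangle
+\ln s(x,y)+v(G(y,w(1)))\big),\qquad x\in\cS.
\end{equation}
A \emph{selector} is a Borel map $\varphi\colon\cS\to\cS$ such that
$y=\varphi(x)$ attains this supremum for every $x$.

\section{Value iteration}\label{S:iteration}

The first lemma collects everything about the market that the existence proof
uses.

\begin{lemma}\label{lm:T}
Let $\gamma\neq0$ and assume \eqref{A}. For $f,g\in C(\cS)$ and $b\in\bR$ the
following hold.
\begin{enumerate}
\item[\rm(i)] $Qf\in C(\cS)$ and $Tf\in\cL$.
\item[\rm(ii)] $T(f+b)=Tf+b$, and $f\leq g$ implies $Tf\leq Tg$.
\item[\rm(iii)] If $f_n\in\cL$ and $f_n\to f$ pointwise, then $Tf_n\to Tf$
uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
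The random variable $\langle y,w(1)\rangle^\gamma e^{\gamma f(G(y,w(1)))}$ is
positive and continuous in $y$. It is at most
$e^{|\gamma|\|f\|}\sum_iw_i(1)^\gamma$, because $\langle y,w(1)\rangle$ lies
between the smallest and the largest $w_i(1)$. By \eqref{A} and dominated
convergence, $Qf$ is finite and continuous. Hence $Tf$ is a finite-valued
supremum of the functions $\ln s(\cdot,y)+Qf(y)\in\cL$, which proves (i).

Property (ii) is inherited from $\mu^\gamma$. Applied to
$f-\|f_n-f\|\leq f_n\leq f+\|f_n-f\|$, it gives $\|Tf_n-Tf\|\leq\|f_n-f\|$.
In (iii) we have $f\in\cL$, so for any finite $\varepsilon$-net $E\subset\cS$
we get $\|f_n-f\|\leq\max_E|f_n-f|+2e^K\varepsilon$. Thus $\|f_n-f\|\to0$, and
(iii) follows.
\end{proof}

Next, we show that the iterates $T^n0$ grow linearly, up to an error of at most
$K$.

\begin{lemma}\label{lm:bounded}
Let $\gamma\neq0$ and assume \eqref{A}. Then
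$\lambda:=\inf_{n\geq1}\frac1n\max T^n0$ is finite and
\[
\|T^n0-n\lambda\|\leq K,\qquad n\in\bN.
\]
\end{lemma}

\begin{proof}
For $n\geq1$ put $a_n:=\min T^n0$ and $b_n:=\max T^n0$. Iterating the
inequalities $T^n0\geq a_n$ and $T^m0\leq b_m$ with Lemma~\ref{lm:T}(ii), we
get
\[
m\,a_n\leq T^{mn}0\leq n\,b_m,\qquad m,n\geq1.
\]
So $a_n/n\leq b_m/m$ for all $m$, and hence $a_n\leq n\lambda\leq b_n$. Since
$T^n0\in\cL$, we also have $b_n-a_n\leq K$, and the claim follows.
\end{proof}

\section{Monotone limit approach}\label{S:monotone}

We can now solve the Bellman equation. The first limit in \eqref{eq:formula}
gives an inequality, and the second one turns it into an equality.

\begin{theorem}\label{th:existence}
Let $\gamma\neq0$ and assume \eqref{A}. Then \eqref{eq:formula} defines a
constant $\lambda\in\bR$ and a function $v\in\cL$ that solve the Bellman
equation \eqref{eq:Bellman}.
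\end{theorem}

\begin{proof}
Put $Rf:=Tf-\lambda$, so that $R^nf=T^nf-n\lambda$. The operator $R$ has the
properties of $T$ listed in Lemma~\ref{lm:T}, and $\|R^n0\|\leq K$ by
Lemma~\ref{lm:bounded}.

The functions $u_n:=\inf_{k\geq n}R^k0\in\cL$ increase to $u\in\cL$, and
$u\geq-K$. By monotonicity, $Ru_n\leq R^{k+1}0$ for all $k\geq n$, that is,
$Ru_n\leq u_{n+1}$. Letting $n\to\infty$ and using Lemma~\ref{lm:T}(iii), we
obtain $Ru\leq u$.

It follows that the sequence $R^nu\in\cL$ is nonincreasing. It is bounded
below, since $R^nu\geq R^n0-K\geq-2K$, so it has a pointwise limit $v\in\cL$.
By Lemma~\ref{lm:T}(iii) again, $Rv=\lim_nR^{n+1}u=v$.
\end{proof}

It remains to link the equation to the portfolio problem.

\begin{theorem}\label{th:optimal}
Let $\gamma\neq0$, assume \eqref{A}, and let
$(\lambda,v)\in\bR\times C(\cS)$ be any solution of \eqref{eq:Bellman}. Then
$\lambda=\sup_\pi J(\pi)$. Moreover, selectors exist, and for every selector
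$\varphi$ the strategy $\pi(t)=\varphi(\pi(t-))$ is optimal.
\end{theorem}

\begin{proof}
For a strategy $\pi$, put
\begin{align*}
Y_t&:=\ln W(t-)-t\lambda+v(\pi(t-))-v(\pi(0-)),\\
D_t&:=\lambda+v(\pi(t-))-\ln s(\pi(t-),\pi(t))-Qv(\pi(t)).
\end{align*}
The variables $D_t$ are bounded. By \eqref{eq:Bellman} they are nonnegative,
and they vanish if $\pi$ is given by a selector. Since $w(t+1)$ is independent
of $F_t$, the dynamics \eqref{eq:dynamics} give
$\bE[e^{\gamma Y_{t+1}}\mid F_t]=e^{\gamma(Y_t-D_t)}$. Therefore
\[
\mu^\gamma(Y_{t+1})=\mu^\gamma(Y_t-D_t)\leq\mu^\gamma(Y_t),
\]
where all terms are finite by induction from $Y_0=0$. So
$\mu^\gamma(Y_n)\leq0$, with equality for a selector. As $v=Tv-\lambda\in\cL$,
the variable $Y_n$ differs from $\ln W(n-)-n\lambda$ by at most $K$. Hence
\begin{align*}
\mu^\gamma(\ln W(n-))&\leq n\lambda+K\quad\text{for every strategy},\\
\mu^\gamma(\ln W(n-))&\geq n\lambda-K\quad\text{for a strategy given by a selector}.
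\end{align*}
Dividing by $n$, we get $J(\pi)\leq\lambda$ for every $\pi$, with equality for
a selector.

The existence of a selector is standard, and we recall a proof. Let
$\psi\colon[0,1]\to\cS$ be continuous and onto (a Peano curve). The function
$\ln s(x,y)+Qv(y)$ is continuous on $\cS^2$, so the set
\[
Z:=\{(x,\theta)\in\cS\times[0,1]\colon
\ln s(x,\psi(\theta))+Qv(\psi(\theta))=Tv(x)\}
\]
is compact and has a nonempty section over each $x$. Let $\theta(x)$ be the
least point of this section. Each set $\{x\colon\theta(x)\leq b\}$ is the
projection of the compact set $Z\cap\{\theta\leq b\}$, and so is closed. Thus
$\varphi(x):=\psi(\theta(x))$ is Borel, and it is a selector.
\end{proof}

\begin{remark}[The theorems of Pitera and Stettner]\label{rem:PS}
In \cite{PitSte2023} the Bellman equation is written in the rescaled form
$\tilde v+\tilde\lambda=\gamma\,T(\gamma^{-1}\tilde v)$. It is solved by
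$(\tilde\lambda,\tilde v)=(\gamma\lambda,\gamma v)$, with the same selectors
and with optimal value $\tilde\lambda/\gamma$. This proves Theorem 4.3
($\gamma>0$) and Theorem 5.3 ($\gamma<0$) of that paper. Their Theorem 4.2
concerns the recursion
\[
v^{(n)}+\lambda^{(n)}=\gamma\,T(\gamma^{-1}v^{(n+1)}),\qquad n\in\bN.
\]
It follows by taking $v^{(n)}=\gamma v$ and $\lambda^{(n)}=\gamma\lambda$, for
which $\frac1{\gamma n}\sum_{i=1}^n\lambda^{(i)}=\lambda$ is the optimal
value.\footnote{The proof in the arXiv version of \cite{PitSte2023} uses this
sum, while the statement has $\lambda^{(n)}/(\gamma n)$. That form holds too:
take $\lambda^{(n)}=n\gamma\lambda$ and
$v^{(n)}=\gamma v+\gamma\lambda(n-1)(n-2)/2$. We have also restored the
logarithm that is missing from the printed definition of $\mu^\gamma$ there.}
\end{remark}

\begin{remark}[Other criteria]
The proof of Theorem~\ref{th:existence} needs only three facts about $Q$: it is
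monotone, it commutes with adding constants, and $Q0$ is bounded. So
\eqref{eq:formula} also solves the Bellman equation of the Kelly problem, where
$\mu^0:=\bE$, provided that the log-returns are integrable.
\end{remark}

\begin{remark}[A variant without the formula]
If one does not need \eqref{eq:formula} and is willing to use the theorems of
Banach and Arzel\`a--Ascoli, existence follows from Lemma~\ref{lm:T} by a
classical device for nonexpansive maps; see \cite{CavHer2011} for a related
approximation in risk sensitive control. For $\beta\in(0,1)$ the map $\beta T$
is a contraction of the closed set $\cL\subset C(\cS)$. If $f_\beta$ is its
fixed point, then $Tf_\beta-f_\beta=(1-\beta)Tf_\beta$ has oscillation at most
$(1-\beta)K$. Hence $Tv-v$ is constant for any uniform limit point $v$ of
$f_\beta-\min f_\beta$ as $\beta\uparrow1$.
\end{remark}

\end{document}
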